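# Identifiability and Minimax Estimation of Treatment Effects from Areal Data with Unobserved Spatial Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial outcomes are often recorded as averages over regions of fixed size. For such data, identification under unmeasured spatial confounding has relied on parametric or graph-based models, and it is known to fail on regular grids when the spectra are unknown. We study a linear model in which the exposure and the confounder are stationary Gaussian fields on the plane with unknown spectra, the exposure has finite smoothness, and confounding vanishes at high frequencies. What can be learned turns out to depend on the borders of the regions. If the exposure field itself is observed, the treatment effect is identifiable on every map, and we find the minimax risk on each map up to constants. If the exposure is also aggregated, the effect is not identifiable on any periodic map. It is identifiable on infinite maps whose corners or borders vary in a specified way, even though no region is small. For a class of random Voronoi maps that includes arbitrarily small perturbations of the square grid, the minimax rate from one realization on $n$ regions is $n^{-\gamma/(9+4\nu+2\gamma)}$. Here $\nu$ is the smoothness of the exposure and $\gamma$ is the decay exponent of the confounding.

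## 1 Introduction

Health and social outcomes are usually released by county, tract or pixel, so many spatial causal analyses are analyses of regional averages (Gotway and Young, 2002). An unmeasured spatial confounder makes the treatment effect unidentifiable unless its relation to the exposure is restricted. Two kinds of restriction are in use.

The first is a covariance model. Schnell and Papadogeorgou (2020) obtained identification in a conditional autoregressive model on a ring. Tang, Li and Li (2026) gave conditions on the neighborhood graph, or on the set of distances, under which several parametric families are identifiable. They also showed that the linear model of coregionalization is not. Their results make clear that the geometry of the locations matters, but each applies within one parametric family.

The second restriction leaves the spectra unknown and asks that confounding disappear at high frequencies (Guan et al., 2023). Datta and Stein (2025) determined, up to a boundary case, when such a condition permits consistent estimation as the observations become dense. Areal data do not become dense. Huang (2026) asked whether the condition identifies the effect at a fixed resolution, and answered the question for regular lattices: if the residual spectrum is unknown, every value of the effect is compatible with the block means, however large the study area. To our knowledge, the question has remained open for other maps.

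We show that the answer depends on the borders of the regions, and that it can be positive without any refinement of the map. Averaging over a region with a sharp border weakens high frequencies but does not remove them. If the exposure field is observed, they can be isolated on every map (Theorem 1). If the exposure is aggregated too, they can be isolated by comparing pairs of regions with slightly different shapes (Theorem 2). This is impossible on periodic maps, and on well-shaped convex maps whose vertices stay away from all non-incident sides (Theorem 3). Our main result, Theorem 4, gives matching upper and lower bounds for a class of random Voronoi maps. In particular, an arbitrarily small random perturbation of the square grid replaces non-identification by a polynomial rate of estimation. Point observations at the perturbed sites do not identify the effect, so in this example averaging helps.

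Several ingredients have earlier origins. Keller and Szpiro (2020) adjust for confounding by filtering the exposure, and Woodward et al. (2024) treat its fine-scale part as an instrument. That random sampling can prevent aliasing goes back to Shapiro and Silverman (1960). We also use the covariogram of Matheron (1975), the classical reduction of integrals over polygons to their vertices (see Davis, 1964), and the choice of linear weights by convex optimization (Donoho, 1994).

Section 2 sets out the model. Section 3 treats a finely observed exposure and Section 4 an aggregated one. All proofs are in the supplementary material.

## 2 Spatial Model with Aggregated Outcomes

A *map* is a finite or infinite sequence of known bounded Borel sets $A_1,A_2,\ldots\subset\mathbb R^2$. Their pairwise intersections have zero area, and their areas satisfy $|A_i|\ge a_0$ for a fixed $a_0>0$. Let the exposure $Z(s)$ and the confounder $U(s)$ be mean-zero, jointly stationary Gaussian fields, with averages $Z_i$ and $U_i$ over $A_i$. We assume
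$$
Y_i=Z_i\beta+U_i+\epsilon_i, \tag{1}
$$
where the $\epsilon_i$ are independent $\mathcal N(0,\sigma_\epsilon^2)$ variables, independent of the fields. We write $Y,Z,U,\epsilon$ for the vectors over the first $n$ regions. The effect $\beta$ is *identifiable* if any two models with the same distribution of the observed data have the same $\beta$.

The fields have spectral densities $f_Z,f_U$ and cross-spectral density $f_{UZ}$, with the convention
$$
\operatorname{cov}\{U(s+x),Z(s)\}=C_{UZ}(x)=\int e^{\mathrm i\omega\cdot x}f_{UZ}(\omega)\,d\omega .
$$
The covariance function $C_Z$ is defined in the same way. All statements about identifiability refer to the models that satisfy the following assumption.

**Assumption 1.** As $|\omega|\to\infty$, $f_{UZ}(\omega)/f_Z(\omega)\to0$. Moreover, $f_Z(\omega)\ge|\omega|^{-m}$ for some $m$ and all large $|\omega|$.

The first part is the condition of Guan et al. (2023). The second excludes infinitely smooth exposures. Isotropy is not required.

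For rates we need a quantitative version. Put $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and fix $\nu,\gamma>0$ and $M\ge1$. Let $\mathcal P$ be the class of models with $\beta\in\mathbb R$, $\sigma_\epsilon^2\le M$ and
$$
M^{-1}\le\langle\omega\rangle^{2+2\nu}f_Z(\omega)\le M,\qquad |f_{UZ}(\omega)|\le M\langle\omega\rangle^{-2-2\nu-\gamma},\qquad f_U(\omega)\le M. \tag{2}
$$
The *minimax risk* on a given map is
$$
\inf_{\hat\beta}\ \sup_{\mathcal P}\ E\min(1,|\hat\beta-\beta|),
$$
where $\hat\beta$ uses one realization of the data on the first $n$ regions.

Our negative results are proved at the parsimonious Matérn model (Gneiting et al., 2010). Tang, Li and Li (2026, Theorem 6) study its parametric identifiability from point data. With $\kappa(\omega)=(\phi^{-2}+|\omega|^2)^{1/2}$, the model is
$$
f_Z=c_Z\kappa^{-2-2\nu},\qquad f_{UZ}=c_{UZ}\kappa^{-2-2\nu-\gamma},\qquad f_U=c_U\kappa^{-2-2\nu-2\gamma},\qquad c_{UZ}^2<c_Uc_Z. \tag{3}
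$$

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\nu,\gamma,M,a_0$ and on the fixed quantities in the conditions of a result. They do not depend on $n$ or on the scale $h$.

## 3 Exposure Observed at Fine Resolution

Exposures such as air pollution are often available on a much finer grid than the outcomes. We idealize this by assuming that the data are $Y_1,\ldots,Y_n$ and the whole field $Z(\cdot)$. Define
$$
\chi_A(\omega)=\frac1{|A|}\int_Ae^{\mathrm i\omega\cdot s}\,ds,\qquad I_n(h)=\sum_{i=1}^n\int_{|\omega|>1/h}|\chi_{A_i}(\omega)|^2\langle\omega\rangle^{-2-2\nu}\,d\omega .
$$
Let $Z^h(\cdot)$ be the part of the exposure with frequencies $|\omega|>1/h$, and let $H_i$ be its average over $A_i$. We use $H$ as an instrument:
$$
\hat\beta=H^\top Y/H^\top Z. \tag{4}
$$

**Theorem 1.** *Consider any map, and suppose that the exposure field is observed.*

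*(i) Under Assumption 1, $\beta$ is identifiable for every $n\ge1$.*

*(ii) Let $h_n=\sup\{h\in(0,1]:h^{2\gamma}I_n(h)\le1\}$. The minimax risk over $\mathcal P$ is of order $h_n^\gamma$, with constants depending only on $\nu,\gamma,M,a_0$. This order is attained by (4) with $h=h_n$.*

The regression of $Y_i$ on the exposure field has a weight function that jumps at the border of $A_i$. The jump comes from $\beta$, whereas the confounder contributes a smoother term. The rate therefore depends on how much area lies near the borders. We measure this by
$$
V_n(h)=\sum_{i=1}^n|A_i|^{-2}\,E\,|A_i\setminus(A_i+hX)|,\qquad X\sim\mathcal N(0,I_2).
$$
We call a map *well-shaped convex* if, for some fixed $L$, its regions belong to a tessellation of the plane by convex polygons that each contain a disc of radius $1/L$ and have diameter at most $L$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $V_n(h)\asymp nh^{2-D}$ for $0<h\le1$ and some $D\in[1,2)$. Then the minimax risk is of order $n^{-\gamma/(4-D+2\nu+2\gamma)}$. Every well-shaped convex map satisfies this condition with $D=1$.*

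The exponent $D$ plays the role of the fractal dimension of the borders, and rougher borders give faster rates. The square grid is covered by the corollary. Thus, on a grid, it is the aggregation of the exposure that destroys identification.

## 4 Aggregated Exposure

From now on only the pairs $(Y_i,Z_i)$ are observed. Identifiability refers to their joint distribution over all regions of the map.

### 4.1 Maps that Identify the Effect

A pair $(A,B)$ of bounded sets is *recurrent* if it is a limit, in the area of the symmetric difference, of translates $(A_i-z,A_j-z)$ of infinitely many distinct pairs of regions with $i\ne j$. A *corner* is a closed convex cone with apex at the origin and opening angle in $(0,\pi)$.

**Definition 1.** A map *resolves* the lag $x\in\mathbb R^2$ if one of the following holds.

(a) *Sliding corners.* There are points $v,v'$ with $v'-v=x$, bounded Borel neighborhoods $P$ of $v$ and $P'$ of $v'$, and corners $K,K'$, such that
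$$
\big(P\cap(v+y+K),\ P'\cap(v'+y'+K')\big)
$$
is recurrent for all sufficiently small $y,y'\in\mathbb R^2$.

(b) *Flexible border.* For every $\varepsilon>0$ there are a pair $(A,B)$ and disjoint sets $E,E'\subset B$ of positive area with two properties. First, $|s'-s-x|<\varepsilon$ for all $s\in E$ and $s'\in E'$. Second, the four pairs obtained by moving neither, one or both of $E,E'$ from $B$ to $A$ are recurrent.

The map is *resolving* if, for some unit vector $\theta$ and some $r_0>0$, it resolves $r\theta$ for all $0<r<r_0$.

For an example of (b), take a square or hexagonal grid. Replace the middle third of each border by the graph of an independent Brownian bridge, conditioned to stay within a small distance of that border. The resulting map is almost surely resolving, however small the distance. Section 4.3 gives examples of (a).

To construct an estimator, write $w_{AB}=\operatorname{Re}(\chi_A\bar\chi_B)$. For a symmetric $n\times n$ matrix $\mathbf a$ with zero diagonal, let $w_{\mathbf a}=\sum_{i,j}a_{ij}w_{A_iA_j}$. Then $E(Z^\top\mathbf aZ)=\int w_{\mathbf a}f_Z$. Define
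$$
\mathcal S(w)=\int\min(w/M,\,Mw)\,\langle\omega\rangle^{-2-2\nu}d\omega,\qquad \mathcal B(w)=\int|w|\,\langle\omega\rangle^{-2-2\nu-\gamma}d\omega .
$$
These bound the signal from below and the confounding bias from above. We choose $\mathbf a$ by the convex program
$$
\text{minimize }\ \mathcal B(w_{\mathbf a})+\|\mathbf a\|_F\quad\text{subject to }\ \mathcal S(w_{\mathbf a})\ge1, \tag{5}
$$
where $\|\cdot\|_F$ is the Frobenius norm, and set
$$
\hat\beta=Z^\top\mathbf aY/Z^\top\mathbf aZ. \tag{6}
$$
If (5) is infeasible, we set $\hat\beta=0$. The weights depend only on the observed regions and on $\nu,\gamma,M$.

**Theorem 2.** *Consider a resolving map on which both variables are aggregated.*

*(i) Under Assumption 1, $\beta$ is identifiable.*

*(ii) The estimator (6) satisfies $\sup_{\mathcal P}E\min(1,|\hat\beta-\beta|)\to0$ as $n\to\infty$.*

To see the mechanism in case (a), slide each of the two sides that meet at a corner and take the mixed difference. Only a small parallelogram remains. Doing this for both regions gives the covariance between two small sets at lag $x$, although the field is never observed on a small set.

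The proof of (i) uses only covariances between different regions. It therefore remains valid if $(Y_i,Z_i)$ contains additive errors that are correlated within a region, provided that they are independent across regions and of the fields. This allows for classical measurement error and for non-spatial confounding.

### 4.2 Maps that Do Not Identify the Effect

For a well-shaped convex map, let $N_n(h)$ count the pairs $(i,j)$ with $i,j\le n$ for which a vertex of one of $A_i,A_j$ lies at a distance in $(0,h)$ from a side of the other. The case $i=j$ is included. We call such pairs *near contacts* at scale $h$.

**Theorem 3.** *Suppose that both variables are aggregated.*

*(i) Let the map be finite, or periodic, or well-shaped convex with no near contact at some scale $h>0$. For every Matérn model (3) and every $b\in\mathbb R$, some isotropic model with effect $b$ gives the same distribution of the data. It has the same $f_Z$ and $\sigma_\epsilon^2$, and it satisfies $f_{UZ}/f_Z=O(|\omega|^{-\gamma})$. The same conclusion holds for point observations at sites whose mutual distances are bounded away from zero.*

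*(ii) On every well-shaped convex map, the minimax risk over $\mathcal P$ is at least*
$$
c\sup_{0<h\le1}\min\Big[h^\gamma,\ \{N_n(h)\,h^{8+4\nu}\}^{-1/2}\Big].
$$

Part (i) extends the lattice phenomenon of Huang (2026) to regions of any shape in a periodic pattern, and to many aperiodic maps. It also shows that irregularity alone is not enough. Without near contacts, convex polygons register an isotropic covariance at short lags only through three integrals, whatever their side lengths and angles.

### 4.3 Random Voronoi Maps

Let the regions be the Voronoi cells of a point process that is independent of the fields and the errors. We observe the $n$ cells whose points are nearest the origin.

A finite configuration $\xi$ in an open square $\Omega$ has a *simple junction* if it contains points $p,b,p',d$ with the following properties. They lie in this order on a circle, and all other points of $\xi$ lie outside that circle. The cells of $p$ and $p'$ are bounded, and the only other cells that touch both are those of $b$ and $d$. Finally, $\Omega$ contains the discs about $p$ and $p'$ whose radii are three times the diameters of their cells. A $10\times10$ square array is an example. We impose three conditions.

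- **(V1)** For some $L$, the points are at least $2/L$ apart, and every location in the plane is within $L/2$ of a point.
- **(V2)** The process has a bounded fourth-order product density.
- **(V3)** There are a configuration $\xi\subset\Omega$ with a simple junction, disjoint windows $\Omega+\lambda k$ for $k\in\mathbb Z^2$, and a constant $c>0$, with the following property. Given the points in the other windows, the law of the configuration in any one window, translated back to $\Omega$, is at least $c$ times Lebesgue measure on a fixed neighborhood of $\xi$.

Condition (V1) makes the map well-shaped convex, so no cell is small or thin. Condition (V3) says that four cells can nearly meet at a point.

**Theorem 4.** *Consider a Voronoi map satisfying (V1)–(V3), on which both variables are aggregated.*

*(i) Almost surely the map is resolving, so $\beta$ is identifiable under Assumption 1.*

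*(ii) The minimax risk over $\mathcal P$, averaged over the map, is of order*
$$
n^{-\gamma/(9+4\nu+2\gamma)}.
$$
*This order is attained by the estimator (6), which does not use the law of the point process.*

The number 9 has a geometric source. Two corner pieces of area $h^2$ multiply a covariance by $h^4$, and hence the information by $h^8$. In addition, only a fraction of order $h$ of the junctions have a gap shorter than $h$.

**Corollary 2.** *Displace the points of a lattice with unit spacing independently and uniformly in discs of radius $\varepsilon$. Under Assumption 1, the following hold almost surely.*

*(i) For the square lattice and any $\varepsilon\in(0,1/2)$, $\beta$ is identifiable from averages over the Voronoi cells. The rate in Theorem 4(ii) applies to this map.*

*(ii) For the same sites, $\beta$ is not identifiable from point observations.*

*(iii) For the triangular lattice and sufficiently small $\varepsilon$, $\beta$ is not identifiable from averages over the Voronoi cells, which are hexagons.*

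The rates are slow. For $\nu=1/2$ and $\gamma=1$ on the perturbed square grid, the rate is $n^{-1/6}$ when the exposure field is observed and $n^{-1/13}$ when it is aggregated. This is a reason to keep fine exposure data whenever they exist.

Our results assume stationarity, unweighted averages and exactly known borders. Theorems 2 and 3 do not classify all maps, and we have not determined the rate for aggregated exposures on maps with rough borders.

## Supplementary Material

Section A1 gives two tools used throughout. Section A2 proves the results of §3. Sections A3, A4 and A5 prove those of §4.1, §4.2 and §4.3, respectively.

We write
$$
Q_F(A,B)=\int_A\int_BF(s-s')\,ds'\,ds .
$$
For bounded $F$ this extends to a continuous bilinear form on $L^1(\mathbb R^2)$. It is unchanged when both arguments are translated together. We put $\hat g(\omega)=\int e^{\mathrm i\omega\cdot x}g(x)\,dx$. We also fix a smooth radial function $\zeta$ with values in $[0,1]$ that equals one for $|x|\le1/2$ and zero for $|x|\ge1$.

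## A1 Technical details for §2

**Lemma A1.** *Consider a model in $\mathcal P$. Let $H$ be a mean-zero vector that is jointly Gaussian with $(Z,U,\epsilon)$, and suppose that $m_0=E(H^\top Z)>0$. Then*
$$
E\min\Big(1,\Big|\frac{H^\top Y}{H^\top Z}-\beta\Big|\Big)\lesssim\frac{|E\{H^\top(U+\epsilon)\}|+(E|H|^2)^{1/2}}{m_0}.
$$

*Proof.* By Plancherel's identity and the disjointness of the regions,
$$
\operatorname{var}(x^\top Z)\le M\int\Big|\sum_ix_i\chi_{A_i}\Big|^2d\omega\le(2\pi)^2M|x|^2/a_0 .
$$
The same bound holds for $U$. Let $X$ be either $Z$ or $U+\epsilon$, so that $\|\operatorname{var}(X)\|\lesssim1$. We have $\sum_j\operatorname{cov}(H_i,X_j)^2\le\|\operatorname{var}(X)\|\operatorname{var}(H_i)$. The Gaussian fourth-moment formula therefore gives
$$
\operatorname{var}(H^\top X)\le\operatorname{tr}\{\operatorname{var}(H)\operatorname{var}(X)\}+\|\operatorname{cov}(H,X)\|_F^2\lesssim E|H|^2 .
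$$
Hence $\Pr(H^\top Z<m_0/2)\lesssim(E|H|^2)^{1/2}/m_0$. Outside this event the error is at most $2|H^\top(U+\epsilon)|/m_0$. Taking expectations proves the claim. ∎

For lower bounds we use the two-point method (Tsybakov, 2009, Chapter 2). Suppose that two models in $\mathcal P$ have effects differing by $\delta\in(0,1]$ and Kullback–Leibler divergence at most $1/2$. Their total variation distance is then at most $1/2$, so the minimax risk is at least $\delta/8$.

One of the two models will always be the *base model*. This is (3) with $\phi=c_Z=1$, $c_{UZ}=0$ and $c_U=1/2$, together with $\sigma_\epsilon=1$ and $\beta=0$. It belongs to $\mathcal P$ for every $M\ge1$.

## A2 Technical details for §3

### A2.1 Proof of Theorem 1

For (i), the data determine $f_Z$ and the function
$$
s\mapsto\operatorname{cov}\{Y_1,Z(s)\}=\int e^{-\mathrm i\omega\cdot s}\chi_{A_1}(\omega)\{\beta f_Z(\omega)+f_{UZ}(\omega)\}\,d\omega .
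$$
The function $\chi_{A_1}$ is analytic and equals one at the origin, so it is nonzero almost everywhere. Thus $\beta+f_{UZ}/f_Z$ is determined for almost all large $\omega$. Its limit at infinity is $\beta$.

For (ii), note that $I_n$ is continuous, increasing and positive. Write $h=h_n$. If $h=1$, the upper bound is trivial. Otherwise $I_n(h)=h^{-2\gamma}$, and (2) gives
$$
E(H^\top Z)=E|H|^2\asymp I_n(h),\qquad|E(H^\top U)|\le Mh^\gamma I_n(h).
$$
By Lemma A1, the risk is at most $C\{h^\gamma+I_n(h)^{-1/2}\}=2Ch^\gamma$.

For the lower bound, compare the base model with the model that has effect $\delta=ch^\gamma$ and confounder $U-\delta(Z-Z^h)$. The new cross-spectral density is $-\delta f_Z1_{\{|\omega|\le1/h\}}$, and the new confounder has spectral density at most $1/2+\delta^2$. This model belongs to $\mathcal P$ if $c$ is small.

Given the exposure field, the two outcome vectors are Gaussian with the same covariance matrix, which is at least the identity. Their means differ by $\delta H$. The divergence is therefore at most $\delta^2I_n(h)/2\le c^2/2$, and the two-point method applies. ∎

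### A2.2 Proof of Corollary 1

Let $G=\sum_{i\le n}|\chi_{A_i}|^2$. Plancherel's identity gives
$$
V_n(h)=(2\pi)^{-2}\int(1-e^{-h^2|\omega|^2/2})\,G\,d\omega\asymp\int\min(1,h^2|\omega|^2)\,G\,d\omega .
$$
It follows that $I_n(h)\lesssim h^{2+2\nu}V_n(h)$.

For the reverse bound, take $\eta\in(0,1)$ and split the integral for $V_n(\eta h)$. The frequencies $|\omega|\le1/h$ contribute at most $C\eta^2V_n(h)\lesssim\eta^DV_n(\eta h)$. The frequencies $|\omega|>1/(\eta^2h)$ contribute at most $CV_n(\eta^2h)\lesssim\eta^{2-D}V_n(\eta h)$. For a small fixed $\eta$, the integral of $G$ over the remaining annulus is therefore at least $cnh^{2-D}$. Hence $I_n(h)\asymp nh^{4-D+2\nu}$, which gives the rate.

For a well-shaped convex region, $|A\setminus(A+x)|$ is the integral of $\min(|x|,\text{chord length})$ over the lines parallel to $x$. This is of order $\min(|x|,1)$, so $V_n(h)\asymp nh$. ∎

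## A3 Technical details for §4.1

### A3.1 Proof of Theorem 2

The proof rests on three lemmas. Fix a smooth probability density $j$ supported in the unit disc, and put $j_\sigma(x)=\sigma^{-2}j(x/\sigma)$. For a corner $K$ spanned by unit vectors $u_1,u_2$, define
$$
J_K=\frac{(u_1\cdot\nabla)(u_2\cdot\nabla)j_\sigma}{|\det(u_1,u_2)|}.
$$

**Lemma A2.** *If $P$ contains the disc of radius $\sigma$ about $v$, then*
$$
\int J_K(y)\,1_{P\cap(v+y+K)}(s)\,dy=j_\sigma(s-v)\qquad\text{for all }s .
$$

*Proof.* Substitute $y=s-v-t_1u_1-t_2u_2$ with $t_1,t_2\ge0$. The left side becomes
$$
1_P(s)\int_0^\infty\!\!\int_0^\infty\partial_{t_1}\partial_{t_2}\,j_\sigma(s-v-t_1u_1-t_2u_2)\,dt_1\,dt_2=1_P(s)\,j_\sigma(s-v).
$$
The factor $1_P(s)$ equals one wherever $j_\sigma(s-v)\ne0$. ∎

**Lemma A3.** *Let $F$ be bounded, continuous and even. If $Q_F$ vanishes on all recurrent pairs, then $F(x)=0$ at every resolved lag $x$.*

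*Proof.* In case (a), integrate the identity $Q_F=0$ against $J_K(y)J_{K'}(y')$, with $\sigma$ small. Lemma A2 gives $Q_F\{j_\sigma(\cdot-v),j_\sigma(\cdot-v')\}=0$. Letting $\sigma\to0$ gives $F(x)=0$.

In case (b), the alternating sum of $Q_F$ over the four pairs equals $-Q_F(E,E')-Q_F(E',E)=-2Q_F(E,E')$. Thus an average of values of $F$ within $\varepsilon$ of $x$ is zero. Letting $\varepsilon\to0$ gives $F(x)=0$. ∎

**Lemma A4.** *There are $\eta\in(0,1/4)$ and a smooth even function $\psi$ on $\mathbb R$, supported in $\{\eta\le|r|\le1\}$, with the following property. Let $h\in(0,1]$, let $\theta$ be a unit vector, and let $g:\mathbb R^2\to[0,1]$ be measurable with $g\ge1/2$ on the unit disc. Then $w(\omega)=\hat\psi(h\theta\cdot\omega)\,g(h\omega)$ satisfies*
$$
\mathcal S(w)\ge ch^{2\nu},\qquad\mathcal B(w)\le Ch^{2\nu+\gamma}. \tag{A1}
$$
*The same bounds hold for any average of such functions over $\theta$.*

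*Proof.* Choose an integer $k$ with $2k>2\nu+\gamma$. Let $j_0$ be a smooth even density supported in $[-1/2,1/2]$, and put $\psi_0=(-1)^k(j_0*j_0)^{(2k)}$. Then $\hat\psi_0(t)=t^{2k}\hat j_0(t)^2\ge0$.

Subtract $\psi_0(r)\zeta\{r/(2\eta)\}$ from $\psi_0$. Then add a smooth even function, supported in $1/2\le|r|\le1$, that makes all moments of order below $2k$ vanish again. Call the result $\psi$. Both changes can be made with $L^1$ norm $O(\eta)$, so Taylor's formula gives
$$
|\hat\psi(t)-\hat\psi_0(t)|\le C\eta\min(1,|t|^{2k}).
$$

The function $t\mapsto\min(t/M,Mt)$ is $M$-Lipschitz. Substituting $u=h\omega$, we obtain
$$
h^{-2\nu}\mathcal S(w)\ge\frac{2^{-2-\nu}}M\int_{|u|\le1}\hat\psi_0(\theta\cdot u)\,du-CM\eta\int\min(1,|u|^{2k})|u|^{-2-2\nu}du .
$$
The first term is positive and does not depend on $\theta$, and the last integral is finite. A small $\eta$ gives the first bound in (A1). The same substitution gives the second, because $\min(1,|u|^{2k})|u|^{-2-2\nu-\gamma}$ is integrable. Averaging preserves both bounds, since $\mathcal S$ is concave and $\mathcal B$ is convex. ∎

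*Proof of Theorem 2(i).* Put $C_{YZ}=\beta C_Z+C_{UZ}$, and take two models with the same distribution of the data. Let $F$ be the even part of the difference between their functions $C_Z$, or between their functions $C_{YZ}$. Then $Q_F(A_i,A_j)=0$ for $i\ne j$, so $Q_F$ vanishes on recurrent pairs. By Lemma A3, the even parts of $C_Z(r\theta)$ and $C_{YZ}(r\theta)$ are determined for $|r|<r_0$.

Choose a smooth even function $k_0$ supported in $(-r_0,r_0)$, with $\hat k_0\ge0$ and $\hat k_0(0)>0$. For every $t$, the data determine
$$
\frac{\int k_0(r)\cos(tr)\,C_{YZ}(r\theta)\,dr}{\int k_0(r)\cos(tr)\,C_Z(r\theta)\,dr}=\beta+\frac{\int w_tf_{UZ}}{\int w_tf_Z},\qquad w_t(\omega)=\hat k_0(\theta\cdot\omega-t)+\hat k_0(\theta\cdot\omega+t).
$$
Integrating near $\omega=t\theta$ shows that $\int w_tf_Z\gtrsim t^{-m}$ for large $t$. On $|\omega|\le t/2$, the function $w_t$ is smaller than every negative power of $t$. On $|\omega|>t/2$, the ratio $|f_{UZ}|/f_Z$ tends uniformly to zero. The last fraction therefore tends to zero as $t\to\infty$, and $\beta$ is determined. ∎

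*Proof of Theorem 2(ii).* Let $\rho_n$ be the value of (5), with $\rho_n=\infty$ if it is infeasible. For $H=\mathbf aZ$ we have
$$
E(H^\top Z)\ge\mathcal S(w_{\mathbf a}),\qquad|E\{H^\top(U+\epsilon)\}|\le M\mathcal B(w_{\mathbf a}),\qquad E|H|^2\lesssim\|\mathbf a\|_F^2 .
$$
By Lemma A1, the maximal risk of (6) is at most $C\min(1,\rho_n)$.

Put $\|w\|_*=\int|w|\langle\omega\rangle^{-2-2\nu}d\omega$. Both $\mathcal S$ and $\mathcal B$ are positively homogeneous and Lipschitz for this norm. If $w$ satisfies (A1), then every symmetric $\mathbf a$ with zero diagonal satisfies
$$
\min(1,\rho_n)\lesssim h^\gamma+h^{-2\nu}\big(\|w_{\mathbf a}-w\|_*+\|\mathbf a\|_F\big). \tag{A2}
$$
Indeed, if the bracket is below a small multiple of $h^{2\nu}$, then $\mathcal S(w_{\mathbf a})\ge ch^{2\nu}/2$, and we can use $\mathbf a/\mathcal S(w_{\mathbf a})$ in (5). Otherwise the right side is bounded below.

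Fix $h<\min(1,r_0)$ and take $w(\omega)=\hat\psi(h\theta\cdot\omega)$. We claim that $w$ lies in the closed span, for $\|\cdot\|_*$, of the functions $w_{AB}$ with $(A,B)$ recurrent. Let $q$ be a bounded real function with $\int w_{AB}\,q\,\langle\omega\rangle^{-2-2\nu}d\omega=0$ for all such pairs. Then
$$
F(x)=\int\cos(\omega\cdot x)\,q(\omega)\langle\omega\rangle^{-2-2\nu}d\omega
$$
satisfies the hypotheses of Lemma A3. Consequently
$$
\int w\,q\,\langle\omega\rangle^{-2-2\nu}d\omega=\int\psi(r)F(hr\theta)\,dr=0,
$$
and the claim follows from the Hahn–Banach theorem.

Approximate $w$ by a finite combination of the $w_{AB}$. Each $w_{AB}$ is a uniform limit of $w_{A_iA_j}$ along infinitely many distinct pairs of regions, so we can replace it by an average over many such pairs. This makes both terms in the bracket of (A2) arbitrarily small once $n$ is large. Thus $\limsup_n\min(1,\rho_n)\lesssim h^\gamma$. Since $h$ is arbitrary, the risk tends to zero. ∎

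### A3.2 A remark on Brownian borders

We verify the example after Definition 1. Two adjacent cells depend on finitely many bridges. Fix continuous functions that vanish at the endpoints and stay strictly inside the allowed band. With positive probability, the bridges lie in any given uniform neighborhoods of these functions.

There are infinitely many translates of the pair with independent bridges. By the Borel–Cantelli lemma and separability, almost surely every pair defined by such functions is recurrent. On the common border use $0$, $g_1$, $g_2$ and $g_1+g_2$, where $g_1,g_2$ are small nonnegative bumps with disjoint supports whose centers are $r$ apart. On the other borders use $0$. This gives condition (b) for every $r$ less than the length of the middle third.

## A4 Technical details for §4.2

### A4.1 Proof of Theorem 3

We first determine which short-range covariances a convex map can detect. We then construct alternative models from covariances that it can hardly detect.

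**Lemma A5.** *Consider a well-shaped convex map and $h\le1$. Let $\Delta$ be a bounded radial function that vanishes for $|x|\ge h$ and satisfies*
$$
\int_0^\infty\Delta(r)\,r^k\,dr=0\qquad(k=1,2,3). \tag{A3}
$$
*Then $|Q_\Delta(A_i,A_j)|\lesssim h^4\sup|\Delta|$ for all $i,j$. Moreover, $Q_\Delta(A_i,A_j)=0$ unless $(i,j)$ is a near contact at scale $h$.*

*Proof.* Write $A=A_i$, $B=A_j$ and $g(x)=|A\cap(B+x)|$. Then
$$
Q_\Delta(A,B)=\int\!\!\int_0^h\Delta(r)\,g(r\theta)\,r\,dr\,d\theta .
$$
By (A3), the inner integral is unchanged if we subtract from $g(r\theta)$ a polynomial in $r$ of degree at most two.

Fix a direction $\theta$ that is parallel to no side of the tessellation, and index the lines parallel to $\theta$ by a transverse coordinate $u$. If a line meets $A$ in $[x_1,x_2]$ and $B$ in $[y_1,y_2]$, its contribution to $g(r\theta)$ is
$$
(r-x_1+y_2)_+-(r-x_1+y_1)_+-(r-x_2+y_2)_++(r-x_2+y_1)_+ . \tag{A4}
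$$

First suppose that $(i,j)$ is not a near contact. Each difference $x_k(u)-y_l(u)$ is piecewise linear. At an endpoint of a linear piece, one of the two boundary points is a vertex. If the difference there were in $(0,h)$, this vertex would be at distance less than $h$ from a side of the other polygon. It could not lie on that side, because the side is not parallel to $\theta$. We would then have a near contact, so all endpoint values lie outside $(0,h)$.

On such a piece, $\int(r-x_k+y_l)_+\,du$ is zero, linear or quadratic in $r\in(0,h)$. These cases occur when both endpoint values are at least $h$, when both are at most zero, and when there is one of each kind. Hence $g(r\theta)$ is a polynomial of degree at most two on $(0,h)$, and $Q_\Delta(A,B)=0$.

Now consider any pair. The chord length of a polygon in the tessellation is concave in $u$. Its maximum is at least $2/L$, and its domain has length at most $L$. The lines that cut the polygon in a chord shorter than $r$ therefore have measure $O(r)$. Only boundedly many polygons come within distance one of $A$. Call a line exceptional if it cuts one of them in a chord shorter than $r$. The exceptional lines have measure $O(r)$.

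On any other line, (A4) equals $x_2-x_1-r$ if $i=j$, and $r\,1_{\{y_2=x_1\}}$ if $i\ne j$. For the latter, note that a gap $x_1-y_2\in(0,r)$ would be filled by short chords of other polygons. On an exceptional line, (A4) differs from these expressions by at most $r$. Thus $g(r\theta)$ is an affine function of $r$ plus $O(r^2)$, uniformly in $\theta$. This proves the bound. ∎

**Lemma A6.** *Fix $\mu\ge\nu$ and let $f=\kappa^{-2-2\mu}$. Fix finitely many linear functionals, continuous for the uniform norm, on the continuous radial functions that vanish for $|x|\ge1$. For all $0<\tau\le h\le1$ there is a real continuous radial function $\Delta$ with the following properties.*

*(i) It vanishes for $|x|\ge h$, and every one of the functionals vanishes at $\Delta(h\,\cdot)$.*

*(ii) It satisfies $\sup|\Delta|\lesssim\tau^{2\nu}$.*

*(iii) It has the form $\Delta(x)=\int e^{\mathrm i\omega\cdot x}\{1-\zeta(\tau\omega)+e(\omega)\}f(\omega)\,d\omega$, where*
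$$
|e(\omega)|\lesssim(\tau/h)^{2\nu}(1+h|\omega|)^{-2\gamma}.
$$

*The constants do not depend on $\tau$ or $h$.*

*Proof.* Let
$$
G(x)=\int e^{\mathrm i\omega\cdot x}\{1-\zeta(\tau\omega)\}f(\omega)\,d\omega=\tau^{2\mu}G_\tau(x/\tau),
$$
where $G_\tau$ is the Fourier transform of $\{1-\zeta(u)\}(\tau^2\phi^{-2}+|u|^2)^{-1-\mu}$. The derivatives of order $k$ of the latter function are $O(\langle u\rangle^{-2-2\mu-k})$, uniformly in $\tau$. So $G_\tau$ is uniformly bounded. By integration by parts, $G_\tau$ and all its derivatives decay faster than any power on $|x|\ge1/2$, again uniformly. Since $h/\tau\ge1$, the functions
$$
z\mapsto\tau^{-2\mu}\{1-\zeta(z)\}G(hz)
$$
form a bounded set in the Schwartz space.

We may assume that the functionals are linearly independent. By density, there are smooth radial functions $b_l$, supported in the unit disc, that form a dual family to them. Let $c_l$ be the value of the $l$th functional at $\zeta(\cdot)G(h\,\cdot)$, so that $|c_l|\lesssim\tau^{2\mu}$. Set
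$$
\Delta(x)=\zeta(x/h)G(x)-\sum_lc_lb_l(x/h).
$$
Properties (i) and (ii) follow.

Also $\Delta(x)-G(x)=\tau^{2\mu}S(x/h)$, with $S$ in a bounded set of the Schwartz space. Therefore
$$
|e(\omega)|f(\omega)\lesssim\tau^{2\mu}h^2(1+h|\omega|)^{-2-2\mu-2\gamma}.
$$
Since $h\kappa(\omega)\lesssim1+h|\omega|$ and $\mu\ge\nu$, this gives (iii). ∎

**Lemma A7.** *Consider a Matérn model (3) with effect $\beta$. Let $\Delta_1$ and $\Delta_2$ be the functions of Lemma A6 for $\mu=\nu$ and $\mu=\nu+\gamma/2$, multiplied by $c_Z$ and $c_{UZ}$. There is $c_0>0$ such that, whenever*
$$
(\tau/h)^{2\nu}\big(|\delta|h^{-\gamma}+\delta^2h^{-2\gamma}\big)\le c_0, \tag{A5}
$$
*there is an isotropic model with effect $\beta+\delta$, the same $f_Z$ and $\sigma_\epsilon^2$, and a confounder $\tilde U$ with the following properties.*

*(i) The covariance function of $\delta Z+\tilde U$ exceeds that of $U$ by $2\delta\Delta_2+\delta^2\Delta_1$. Its cross-covariance with $Z$ exceeds $C_{UZ}$ by $\delta\Delta_1$.*

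*(ii) The new spectra satisfy*
$$
|\tilde f_{UZ}-f_{UZ}|\lesssim|\delta|\tau^{-\gamma}\kappa^{-\gamma}f_Z,\qquad|\tilde f_U-f_U|\lesssim(|\delta|\tau^{-\gamma}+\delta^2\tau^{-2\gamma})f_U .
$$

*Proof.* Let $e_1,e_2$ be the error terms in Lemma A6(iii), and put $g_k(\omega)=\zeta(\tau\omega)-e_k(\omega)$. Define
$$
\tilde f_{UZ}=f_{UZ}-\delta g_1f_Z,\qquad\tilde f_U=f_U-2\delta g_2f_{UZ}+\delta^2g_1f_Z .
$$
Then
$$
\begin{aligned}
\delta f_Z+\tilde f_{UZ}&=f_{UZ}+\delta(1-g_1)f_Z,\\
\delta^2f_Z+2\delta\tilde f_{UZ}+\tilde f_U&=f_U+2\delta(1-g_2)f_{UZ}+\delta^2(1-g_1)f_Z,
\end{aligned}
$$
which is (i). Property (ii) follows from $|g_k|\lesssim\min\{(\tau\kappa)^{-\gamma},(\tau\kappa)^{-2\gamma}\}$.

It remains to show that the spectral matrix is nonnegative definite. Put $v_0=c_U/c_Z-(c_{UZ}/c_Z)^2>0$. Direct calculation gives
$$
\frac{\tilde f_U}{f_Z}-\Big(\frac{\tilde f_{UZ}}{f_Z}\Big)^2=v_0\kappa^{-2\gamma}+2\delta\frac{c_{UZ}}{c_Z}\kappa^{-\gamma}(e_2-e_1)+\delta^2(g_1-g_1^2).
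$$
Because $0\le\zeta\le1$ and $e_1$ is bounded, $g_1-g_1^2\ge-C|e_1|$. Moreover, $|e_k|\lesssim(\tau/h)^{2\nu}\min\{(h\kappa)^{-\gamma},(h\kappa)^{-2\gamma}\}$. The right side is therefore at least $(v_0-Cc_0)\kappa^{-2\gamma}$, which is positive for small $c_0$. ∎

*Proof of Theorem 3(i).* In each case we choose $h\le1$ and the functionals so that $\Delta_1$ and $\Delta_2$ contribute nothing to the covariances of the data.

For a convex map without near contacts at scale $h$, use the three integrals in (A3) and apply Lemma A5. For point observations, take $h$ below the minimal distance and use evaluation at the origin. For a finite or periodic map, take $h=1$ and use all the functionals $F\mapsto Q_F(A_i,A_j)$. Only finitely many of these are distinct, because up to translation there are finitely many pairs of regions within distance one of each other.

Now put $\delta=b-\beta$ and choose $\tau$ so small that (A5) holds. By Lemma A7(i), the Gaussian sequence $(Y_i-\beta Z_i,Z_i)$ has the same law under both models, and hence so do the data. Lemma A7(ii) gives the stated decay. ∎

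*Proof of Theorem 3(ii).* Start from the base model. Use the functionals in (A3), take $\tau=h$, and put
$$
\delta=c\min\big[h^\gamma,\{N_n(h)h^{8+4\nu}\}^{-1/2}\big].
$$
For small $c$, (A5) holds, and the alternative model belongs to $\mathcal P$ by Lemma A7(ii). Let $\Sigma_0$ and $\Sigma_1$ be the two covariance matrices of $(Y,Z)$. Lemmas A5–A7 give
$$
\|\Sigma_1-\Sigma_0\|_F\lesssim\delta N_n(h)^{1/2}h^{4+2\nu}\le c .
$$

We next bound $\Sigma_0$ from below. It is block diagonal, and its outcome block is at least the identity. For the exposure block, fix $x\in\mathbb R^n$ and let $o_i$ be the center of a disc of radius $1/L$ in $A_i$. Put
$$
u_1=\sum_ix_i1_{A_i}/|A_i|,\qquad u_2=\sum_ix_i\,j_{1/L}(\cdot-o_i).
$$
The summands of $u_2$ have disjoint supports, so each of its Sobolev norms of integer order is $O(|x|)$. Hence
$$
|x|^2\lesssim\int u_1u_2\lesssim\|u_1\|_{H^{-1-\nu}}\|u_2\|_{H^{1+\nu}}\lesssim\operatorname{var}(x^\top Z)^{1/2}\,|x| .
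$$
Thus the smallest eigenvalue of $\Sigma_0$ is bounded away from zero.

Let $t_k$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. The divergence equals $\frac12\sum_k\{t_k-\log(1+t_k)\}$, which is $O(c^2)$ for small $c$. The two-point method completes the proof. ∎

## A5 Technical details for §4.3

### A5.1 Proof of Theorem 4

The cells of a Voronoi map cannot be altered freely. The next lemma shows that near a simple junction there is enough freedom to slide two opposite corners independently.

**Lemma A8.** *Let $\xi$ have a simple junction. On every sufficiently small neighborhood $\mathcal O$ of $\xi$ there are smooth coordinates $(v,\theta,\ell,t,\pi)$, where $v\in\mathbb R^2$, $\theta$ is a unit vector, $\ell\in\mathbb R$, $t>0$, and $\pi$ collects the remaining coordinates. They have the following properties.*

*(i) The coordinate $\ell$ vanishes at $\xi$.*

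*(ii) When $\ell>0$, the cells of $p$ and $p'$ are $P\cap(v+K)$ and $P'\cap(v'+K')$ with $v'=v+\ell\theta$, whatever the points outside $\Omega$.*

*(iii) The sets $P,P'$ and the corners $K,K'$ depend only on $\pi$ and $\ell/t$. The sets are uniformly bounded and contain discs of a fixed radius about $v$ and $v'$. The opening angles lie in a compact subinterval of the admissible range.*

*Proof.* Let $o$ be the midpoint of $b$ and $d$, and let $t=|b-d|/2$. Let $\theta$ be the unit normal to the line $bd$ that points from the side of $p$ to the side of $p'$. Put $\varphi=\angle bpd$ and $\varphi'=\angle bp'd$, and let $\vartheta,\vartheta'$ be the directions of $b-p$ and $b-p'$.

The triple $(o,\theta,t)$ determines $b$ and $d$. Then $(\varphi,\vartheta)$ determines $p$ as the intersection of two nonparallel lines, and $(\varphi',\vartheta')$ determines $p'$. These are therefore smooth local coordinates for the four points. The circumcenters of $pbd$ and $p'bd$ are
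$$
v=o-t\cot\varphi\;\theta,\qquad v'=o+t\cot\varphi'\;\theta .
$$
Hence $v'-v=\ell\theta$, with $\ell=t(\cot\varphi+\cot\varphi')$. We may replace the coordinates $(o,\varphi')$ by $(v,\ell)$. At $\xi$ the two circumcenters coincide, which is (i).

Consider any other point whose cell touches that of $p$ in $\xi$. We use its bisector with $p$ as its coordinate, and recover the point by reflecting $p$ in this line. We do the same for $p'$. No point is used twice, because the junction is simple. Let $\pi$ consist of $\varphi,\vartheta,\vartheta'$, these bisectors, and the remaining points.

The locations at least as close to $p$ as to $b$ and $d$ form the set $v+K$, where
$$
K=\{x:x\cdot(b-p)\le0,\ x\cdot(d-p)\le0\}.
$$
This corner depends only on $(\varphi,\vartheta)$. Likewise $K'$ depends only on $(\varphi',\vartheta')$, and $\cot\varphi'=\ell/t-\cot\varphi$. Let $P$ be the intersection of a fixed large disc with the half-planes that contain $p$ and are bounded by its recorded bisectors. Define $P'$ in the same way. At $\xi$ the common circumcenter is interior to both sets, since the other points lie outside the circle. This gives (iii).

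For (ii), we show that no other point affects the cell of $p$. If $\ell\ge0$, then $p'$ is not inside the circle through $p,b,d$, so $|v-p|\le|v-p'|$. In addition, $p'-p$ is a positive combination of $b-p$ and $d-p$. The constraint from $p'$ therefore holds on all of $v+K$. At $\xi$, the constraints from all remaining points, including any outside $\Omega$, hold on the cell of $p$ with a uniform margin. By continuity they still hold on $P\cap(v+K)$ near $\xi$. The argument for $p'$ is the same. ∎

We record how to slide the corners. For small $e,e'\in\mathbb R^2$, put $R=|\theta+e'-e|$ and consider the change of coordinates
$$
(v,\theta,\ell,t,\pi)\longmapsto\Big(v+\ell e,\ \frac{\theta+e'-e}R,\ R\ell,\ Rt,\ \pi\Big). \tag{A6}
$$
It preserves $\pi$ and $\ell/t$. By Lemma A8, for $\ell>0$ the two new cells are
$$
A=P\cap(v+\ell e+K),\qquad B=P'\cap(v'+\ell e'+K'). \tag{A7}
$$
For fixed small $e,e'$, the map (A6) is one-to-one and its Jacobian is close to one, uniformly down to $\ell=0$.

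*Proof of Theorem 4(i).* Take $\mathcal O$ inside the neighborhood in (V3). By (V3) and the conditional Borel–Cantelli lemma, almost surely every nonempty open subset of $\mathcal O$ is visited by infinitely many windows. Every pair of cells in Lemma A8(ii) is therefore recurrent. Keep all coordinates at their values at $\xi$, except that $\ell=r$ is small and positive. By (A7), the lag $r\theta$ is resolved in the sense of Definition 1(a). Theorem 2 now applies. ∎

*Proof of the upper bound in Theorem 4(ii).* Put $h=n^{-1/(9+4\nu+2\gamma)}$, and assume that $n$ is large. We construct a matrix $\mathbf a$ to insert in (A2).

First, we define a reference configuration. Draw $(v,\theta,t,\pi)$ uniformly from a small box around its value at $\xi$. Independently, draw $\ell$ uniformly from $(0,\ell_0)$, and draw $e,e'$ uniformly from the disc $\mathbb D$ of radius $e_0\le1$ about the origin. Let $\Xi$ be the image of these coordinates under (A6), and let $\Lambda$ be its law. If the box, $\ell_0$ and $e_0$ are small enough, then $\Lambda$ is supported in $\mathcal O$ and has a bounded Lebesgue density. The two cells $A,B$ of $\Xi$ are given by (A7).

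Second, we weight this configuration. Take $\psi$ and $\eta$ from Lemma A4, use $\sigma=e_0\eta h$ in $J_K$ and $J_{K'}$, and define
$$
T=2\ell_0h^{-1}\psi(\ell/h)\,(|\mathbb D|\,\ell^2)^2\,J_K(\ell e)\,J_{K'}(\ell e')\,|A|\,|B| .
$$
We have $|J_K|,|J_{K'}|\lesssim h^{-4}$, so $|T|\lesssim h^{-5}1_{\{\ell\le h\}}$. Hence
$$
E(T^2)\lesssim h^{-9}. \tag{A8}
$$

When $\psi(\ell/h)\ne0$, the disc $\ell\,\mathbb D$ contains the supports of $J_K$ and $J_{K'}$. By Lemma A2, integration over $e,e'$ then replaces the indicators of the two cells by $j_\sigma(\cdot-v)$ and $j_\sigma(\cdot-v')$. Integrating next over $\ell$ gives
$$
\begin{aligned}
E\{Tw_{AB}(\omega)\}&=|\hat j(\sigma\omega)|^2\,E\int_0^\infty2h^{-1}\psi(\ell/h)\cos(\ell\theta\cdot\omega)\,d\ell\\
&=|\hat j(\sigma\omega)|^2\,E\,\hat\psi(h\theta\cdot\omega).
\end{aligned}
$$
Call this function $w(\omega)$. For $|\omega|\le1/h$ we have $|\hat j(\sigma\omega)|^2\ge\cos^2(1/4)>1/2$. By Lemma A4, $w$ satisfies (A1).

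Third, we transfer the weights to the observed map. By (V1), all points within distance $c\sqrt n$ of the origin have observed cells. This disc contains $m\gtrsim n$ windows, whose configurations we denote by $\Xi_1,\ldots,\Xi_m$. By (V3), $\Lambda$ has a density $q_k\le C$ with respect to the conditional law of $\Xi_k$ given $\Xi_1,\ldots,\Xi_{k-1}$.

Let $\bar T(\Xi)=E(T\mid\Xi)$, and put $T_k=q_k(\Xi_k)\bar T(\Xi_k)$, with $T_k=0$ if $\Xi_k\notin\mathcal O$. Assign the value $T_k/(2m)$ to both entries of $\mathbf a$ indexed by the cells of $p$ and $p'$ in window $k$. Set all other entries to zero.

Given the earlier windows, the contribution of window $k$ to $w_{\mathbf a}(\omega)$ has mean $w(\omega)/m$. By (A8), the conditional second moment of $T_k$ is $\int q_k\bar T^2d\Lambda\lesssim h^{-9}$. Since $|w_{AB}|\le1$, orthogonality of martingale differences gives
$$
\sup_\omega E|w_{\mathbf a}(\omega)-w(\omega)|^2+E\|\mathbf a\|_F^2\lesssim\frac1{nh^9}=h^{4\nu+2\gamma}.
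$$
The weight $\langle\omega\rangle^{-2-2\nu}$ is integrable, so the bracket in (A2) has expectation $O(h^{2\nu+\gamma})$. It follows that $E\min(1,\rho_n)\lesssim h^\gamma$. This bounds the maximal risk of (6), averaged over the map. ∎

*Proof of the lower bound in Theorem 4(ii).* We show that $E\,N_n(h)\lesssim nh$. Suppose that a vertex $v$ is at a distance in $(0,h)$ from a side. The vertex is the center of an empty circle of radius $r\le L/2$ through three points $x_1,x_2,x_3$. The side is the intersection of two cells, and it does not contain $v$. So at least one of these two cells belongs to a fourth point $x_4$.

Choose $s$ on the side with $|s-v|<h$. Then
$$
r\le|x_4-v|\le|x_4-s|+h\le|x_1-s|+h\le r+2h .
$$
Thus $x_4$ lies in an annulus of area $O(h)$ determined by the other three points. By (V1), the four points lie within a bounded distance of each other and within $C\sqrt n$ of the origin. The set of such quadruples has Lebesgue measure $O(nh)$, and each quadruple accounts for boundedly many near contacts. Condition (V2) now gives the claim.

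With probability at least $1/2$ we therefore have $N_n(h)\le Cnh$. On this event, Theorem 3(ii) with $h=n^{-1/(9+4\nu+2\gamma)}$ bounds the minimax risk below by $ch^\gamma$. ∎

### A5.2 Proof of Corollary 2

For the square lattice, the displaced points are at least $1-2\varepsilon$ apart, and every location is within $2^{-1/2}+\varepsilon$ of one of them. The displacements are independent with bounded densities. This gives (V1) and (V2).

For (V3), take $\Omega=(-4.5,5.5)^2$, $\lambda=10$ and $\xi=\mathbb Z^2\cap\Omega$. The points $p=(0,0)$, $b=(1,0)$, $p'=(1,1)$ and $d=(0,1)$ form a simple junction. The windows are independent, and the configuration in each has a constant positive density near $\xi$. Part (i) follows from Theorem 4. Part (ii) follows from Theorem 3(i), because the sites are separated.

In the triangular lattice, the circumcircle of each elementary triangle has all other points outside it, with a uniform margin. A small perturbation therefore leaves the Delaunay triangulation unchanged and moves each Voronoi vertex by $O(\varepsilon)$. In the regular hexagonal map, every vertex is at distance at least $3^{-1/2}$ from each non-incident side. For small $\varepsilon$ there is thus no near contact at scale $1/4$, and part (iii) follows from Theorem 3(i). ∎

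## References

Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Davis, P. J. (1964). Triangle formulas in the complex plane. *Mathematics of Computation* 18, 569–577.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Gneiting, T., Kleiber, W. and Schlather, M. (2010). Matérn cross-covariance functions for multivariate random fields. *Journal of the American Statistical Association* 105, 1167–1177.

Gotway, C. A. and Young, L. J. (2002). Combining incompatible spatial data. *Journal of the American Statistical Association* 97, 632–648.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. *Biometrika* 110, 699–719.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

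Keller, J. P. and Szpiro, A. A. (2020). Selecting a scale for spatial confounding adjustment. *Journal of the Royal Statistical Society, Series A* 183, 1121–1143.

Matheron, G. (1975). *Random Sets and Integral Geometry*. Wiley.

Schnell, P. M. and Papadogeorgou, G. (2020). Mitigating unobserved spatial confounding when estimating the effect of supermarket access on cardiovascular disease deaths. *Annals of Applied Statistics* 14, 2069–2095.

Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. *Journal of the Society for Industrial and Applied Mathematics* 8, 225–248.

Tang, T., Li, X. and Li, B. (2026). Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Woodward, S. M., Tec, M. and Dominici, F. (2024). An instrumental variables-like framework to unite spatial confounding methods. arXiv:2411.10381.
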